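# Validation of mirror descent stochastic approximation by blocks of a single run

Claude

*Autonomous unpublished manuscript*

**Abstract** The aim of this paper is to determine the accuracy of the bounds on the optimal value of a convex stochastic program that result from cutting one constant-stepsize run of Mirror Descent Stochastic Approximation into $K$ blocks of $N$ steps. The standard analysis gives an error of order $\sqrt{K/N}$ at best, against $N^{-1/2}$ for independent runs. For stochastic subgradients with bounded second moments, we show that the mean error of the Euclidean method is $O(N^{-1/2})$, uniformly in $K$ and in the dimension. For the standard setup on the unit ball of $\ell_p^n$, with $1<p\le2$ and $n\ge K$, the exact worst-case order for large $K$ and $N\to\infty$ is $K^{1/p-1/2}N^{-1/2}$. On the unit ball of any norm, the best constant in an $O(N^{-1/2})$ estimate valid for all $K$, over all distance generating functions, is of the order of the Banach–Mazur distance to Euclidean space. For the entropy setup and $K\ge108$, the averaged lower bound is inconsistent on a fixed noise-free problem in three variables.

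**Keywords** Stochastic approximation · Mirror descent algorithm · Optimality bounds · Batch means · Interval regret · Banach–Mazur distance

**Mathematics Subject Classification** 62L20 · 90C25 · 90C15 · 46B07

## 1 Introduction

We study the convex stochastic program

$$\mathrm{Opt}=\min_{x\in X}\{f(x):=\mathbb E[F(x,\xi)]\},\tag{1.1}$$

where $X\subset\mathbb R^n$ is convex and compact. Statistical lower bounds on Opt are usually obtained by replication: one averages $K$ copies of a random quantity whose expectation is at most Opt. In [13] this quantity is the optimal value of a sample average problem. Lan, Nemirovski and Shapiro [12] showed that Mirror Descent Stochastic Approximation (SA) [14] supplies a much cheaper one, the minimum over $X$ of the average of the $N$ linearizations seen during a run.

Remark 2 of [12] proposes an alternative to $K$ independent runs. One makes a single run of $NK$ steps and computes the bound separately on $K$ consecutive blocks. This yields $K$ lower bounds together with a solution whose accuracy guarantee is $\sqrt K$ times better. The drawback noted in [12] is that the blocks are correlated. There is, however, a prior question: *is the bound from a block as tight as the bound from an independent run?* The stepsize of the long run is $\sqrt K$ times too small for a block, and the usual estimate deteriorates by this factor. In Table 6 of [12], blocks give the weaker mean bound on eight of the ten instances.

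To our knowledge this question has not been studied. Later work on validation treats sample average approximation [6], confidence bounds along arbitrary trajectories [9], and stopping rules under strong convexity [1]. In online learning, the gap of a block corresponds to regret on an interval. Against arbitrary losses, the interval regret of gradient descent can be as large as its regret on the whole horizon [8, Sect. 10.2], and near-optimal interval regret is obtained by combining several runs [5]. Here the algorithm is unchanged and the objective is fixed. The answer turns out to depend on the geometry.

- For the Euclidean SA, blocks lose only a constant factor on average. We prove an estimate for every window of the trajectory, with no smoothness assumption and no logarithmic factor.
- For the standard setup on high-dimensional $\ell_p$ balls, $1<p\le2$, the worst-case loss is of order $K^{1/p-1/2}$. Our lower bounds, which concern norm balls and $N\to\infty$, apply to every distance generating function. On the $\ell_1$ ball, for example, independent runs have bias $O(\sqrt{\ln n/N})$, whereas sufficiently many blocks have worst-case bias of order at least $\sqrt{n/N}$.
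- For the entropy setup, a fixed fraction of the blocks can miss Opt by a constant, however long the blocks are.

Section 2 recalls the method and defines the block certificates. Section 3 contains the upper and lower estimates, and Sect. 4 treats the entropy setup. All proofs are collected in the Appendix.

Throughout, $F(\cdot,\xi)$ is convex, $f$ is continuous on $X$, and $\sup_{x\in X}\mathbb E|F(x,\xi)|<\infty$. We fix a norm $\|\cdot\|$ with conjugate norm $\|\cdot\|_*$, and $R$ denotes the diameter of $X$ in this norm. The sample $\xi_0,\xi_1,\dots$ is iid, and $\mathcal F_s$ is the $\sigma$-field generated by $\xi_0,\dots,\xi_{s-1}$. The letter $c$ stands for positive absolute constants.

## 2 The mirror descent SA method and its block certificates

We use the setting of [12,14], with the modulus of strong convexity scaled to one. A *distance generating function* is a continuous convex function $\omega$ on $X$ such that the set $X^o=\{x\in X:\partial\omega(x)\ne\emptyset\}$ is convex, and $\omega$ is continuously differentiable and 1-strongly convex with respect to $\|\cdot\|$ on $X^o$. Put

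$$V(x,z)=\omega(z)-\omega(x)-\nabla\omega(x)^T(z-x),\qquad D^2=\max_X\omega-\min_X\omega,\qquad\Lambda=\sqrt2D.$$

An oracle returns $F(x,\xi)$ and a vector $\mathsf G(x,\xi)$, subject to the following assumption.

**(A)** For all $x\in X$, $\ \mathbb E[\mathsf G(x,\xi)]\in\partial f(x)$ and $\mathbb E\|\mathsf G(x,\xi)\|_*^2\le M_*^2$.

The method starts at the minimizer $x_0$ of $\omega$, so that $V(x_0,\cdot)\le D^2$ on $X$. With $G_t=\mathsf G(x_t,\xi_t)$ and a stepsize $\gamma>0$, it sets

$$x_{t+1}=\arg\min_{z\in X}\{\gamma G_t^Tz+V(x_t,z)\}.$$

By [14, Lemma 2.1],

$$\gamma G_t^T(x_t-u)\le V(x_t,u)-V(x_{t+1},u)+\tfrac12\gamma^2\|G_t\|_*^2\qquad\forall u\in X.\tag{2.1}$$

For a run of $NK$ steps, the constant stepsize policy of [12] is

$$\gamma=\frac{\theta\Lambda}{M_*\sqrt{NK}},\qquad\theta>0.\tag{2.2}$$

The window of $N$ steps beginning at time $s$ defines an affine model and two bounds,

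$$\hat f_{s,N}(x)=\frac1N\sum_{t=s}^{s+N-1}\big[F(x_t,\xi_t)+G_t^T(x-x_t)\big],\qquad \underline f_{s,N}=\min_X\hat f_{s,N},\qquad\overline f_{s,N}=\frac1N\sum_{t=s}^{s+N-1}F(x_t,\xi_t).$$

Since $\mathbb E\hat f_{s,N}(x)\le f(x)$ for each $x\in X$, we have $\mathbb E\underline f_{s,N}\le\mathrm{Opt}\le\mathbb E\overline f_{s,N}$. The gap of the window is $\Gamma_{s,N}=\overline f_{s,N}-\underline f_{s,N}$. *Block $j$* is the window with $s=(j-1)N$. We are interested in

$$\mathrm{Bias}_{N,K}=\mathrm{Opt}-\frac1K\sum_{j=1}^K\mathbb E\underline f_{(j-1)N,N},\qquad\mathrm{Gap}_{N,K}=\frac1K\sum_{j=1}^K\mathbb E\Gamma_{(j-1)N,N},$$

which satisfy $0\le\mathrm{Bias}_{N,K}\le\mathrm{Gap}_{N,K}$. We shall bound Gap from above and Bias from below.

Summing (2.1) gives the standard estimate

$$\mathbb E\Gamma_{s,N}\le\frac{\sup V}{\gamma N}+\frac{\gamma M_*^2}2,\tag{2.3}$$

where $\sup V$ may be replaced by $D^2$ if $s=0$. Thus an independent run of $N$ steps with $\theta=1$ has expected gap at most $\Lambda M_*/\sqrt N$. For a block of the long run, (2.3) is of order $\sqrt{K/N}$ when $V$ is bounded. For the entropy it is void after the first block.

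## 3 Accuracy of block certificates

### 3.1 Upper estimates

In this subsection we impose a condition on the setup.

**(B)** $X^o=X$, and there are $\kappa\ge1$, $q\ge2$ and $H>0$ such that for all $x,z\in X$,

$$V(z,x)\le\kappa V(x,z),\qquad\|\nabla\omega(x)-\nabla\omega(z)\|_*\le H\,V(x,z)^{1/q}.$$

The Euclidean setup, $\|\cdot\|=\|\cdot\|_2$ and $\omega=\frac12\|\cdot\|_2^2$, satisfies (B) with $\kappa=1$, $q=2$, $H=\sqrt2$. The *standard $\ell_p$ setup*, $1<p\le2$, consists of the norm $\|\cdot\|_p$, its unit ball $X$, and $\omega(x)=\|x\|_p^p/(p(p-1))$. It satisfies (B) with $q=p/(p-1)$ and with $\kappa,H$ depending only on $p$ (see the Appendix).

Our estimates rest on the fact that the expected objective value cannot drop abruptly.

**Proposition 1** *Suppose that (A) and (B) hold, and let $\phi_t=\mathbb Ef(x_t)$ and $\nu=\gamma M_*^2/2$. Then for $1\le m\le t$,*

$$\frac1m\sum_{i=t-m}^{t-1}\phi_i\le\frac{\kappa\phi_{t-m}+\phi_t}{1+\kappa}+\nu,\tag{3.1}$$

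$$\frac1m\sum_{i=t-m}^{t-1}\phi_i-\phi_t\le(1+\kappa)\nu+\frac{D^2}{\gamma t}\Big(\frac mt\Big)^{1/\kappa}.\tag{3.2}$$

For $\kappa=1$, (3.1) is a discrete form of the Hermite–Hadamard inequality for convex functions, with error $\nu$. Exact convexity of the sequence of objective values is known for deterministic gradient descent with short steps on smooth functions, and it fails without smoothness [2].

**Theorem 1** *Suppose that (A) holds.*

(i) *Under (B), for all $\gamma>0$, $s\ge0$ and $N\ge1$,*

$$\mathbb E\Gamma_{s,N}\le\frac{2RH}{\gamma N}\left[(2+\kappa)N\gamma^2M_*^2+D^2\Big(\frac{2N}{s+N}\Big)^{1+1/\kappa}\right]^{1/q}+\frac{\gamma M_*^2}2.\tag{3.3}$$

(ii) *For the Euclidean setup on any convex compact set $X$,*

$$\mathbb E\Gamma_{s,N}\le\frac{5RM_*}{\sqrt N}+\frac{4R\Lambda}{\gamma(s+N)}+\frac{\gamma M_*^2}2.\tag{3.4}$$

*In particular, with the stepsize (2.2), for all $N$ and $K$,*

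$$\mathrm{Gap}_{N,K}\le\Big[5(1+\theta^{-1})R+\tfrac12\theta\Lambda\Big]\frac{M_*}{\sqrt N}.\tag{3.5}$$

(iii) *For the standard $\ell_p$ setup with the stepsize (2.2), for all $n$, $N$ and $K$,*

$$\mathrm{Gap}_{N,K}\le C(p,\theta)\,K^{1/p-1/2}\frac{M_*}{\sqrt N},\tag{3.6}$$

*where $C(p,\theta)$ depends only on $p$ and $\theta$.*

The last two terms of (3.4) are at most a constant multiple of the usual guarantee for all $s+N$ steps. Discarding all but the last $N$ oracle answers therefore adds only $O(RM_*/\sqrt N)$ to the guarantee, whatever the stepsize. Under (2.2) with fixed $\theta$, each individual block with $j\ge\sqrt K$ has the same order of guarantee as an independent run.

*Remark 1* One half of the proof of (3.1) compares the trajectory with an earlier iterate, as in the last-iterate analysis of Shamir and Zhang [16]. That analysis produces a logarithmic factor, which is unavoidable for the objective value at the last iterate [7,17]. We also compare the trajectory with the conditional mean of a *later* iterate. Combining the two comparisons keeps the logarithm out of (3.4), even for the last window. □

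### 3.2 Lower estimates for arbitrary distance generating functions

One might hope to remove the factor $K^{1/p-1/2}$ from (3.6) by a better choice of $\omega$. The next theorem shows that this is impossible without degrading the long run. It does not assume (B).

When $X$ is the unit ball of $\|\cdot\|$, let $d_X$ be the Banach–Mazur distance to Euclidean space. This is the least $d$ such that $\|x\|\le|x|\le d\|x\|$ for all $x$ and some Euclidean norm $|\cdot|$. For $\ell_p^n$ with $1\le p\le2$, it equals $n^{1/p-1/2}$.

**Theorem 2** *Let $X$ be the unit ball of $\|\cdot\|$, let $\omega$ be any distance generating function, let $\theta>0$, and let the stepsize be (2.2).*

(i) *Suppose that $\|\cdot\|=\|\cdot\|_p$ with $1\le p\le2$, and $K\ge\max\{2,\theta^2\Lambda^2\}$. Then there is a problem (1.1) for which*

$$\liminf_{N\to\infty}\sqrt N\,\mathrm{Bias}_{N,K}\ge cM_*\min\Big\{n,\frac K{\theta^2\Lambda^2}\Big\}^{1/p-1/2}.\tag{3.7}$$

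(ii) *For any norm there is $K_0$, depending on $X$, $\omega$ and $\theta$, such that for each $K\ge K_0$ there is a problem (1.1) for which*

$$\liminf_{N\to\infty}\sqrt N\,\mathrm{Bias}_{N,K}\ge cM_*d_X.\tag{3.8}$$

*In both cases the problem does not depend on $N$, the variable $\xi$ is a random sign, $\mathsf G(x,\xi)\in\partial_xF(x,\xi)$, and $\|\mathsf G(x,\xi)\|_*\le M_*$. The same estimates hold for the bias of each block $j\ge2$ separately.*

For fixed $p>1$ and $\theta$, and $n\ge K$, the estimates (3.6) and (3.7) have the same order. For general norms we obtain the following characterization.

**Corollary 1** *Let $X$ be the unit ball of $\|\cdot\|$. Let $\mathcal C(\omega,\theta)\in[0,\infty]$ be the least constant such that, with the stepsize (2.2), $\mathrm{Bias}_{N,K}\le\mathcal C(\omega,\theta)M_*/\sqrt N$ for all $N$, all $K$ and all problems satisfying (A). Then*

$$c\,d_X\le\inf_{\omega,\theta}\mathcal C(\omega,\theta)\le21\,d_X,$$

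*and the upper bound is achieved by a quadratic $\omega$.*

By this criterion, no version of mirror descent improves on a Euclidean method by more than an absolute factor.

The mechanism behind Theorem 2 is as follows. The objective holds the iterates near a short segment of optimal solutions, and the noise moves them along it. Over one block, the component of $\nabla\omega(x_t)$ along the segment changes by about $\gamma M_*\sqrt N$. If the norm is far from Euclidean, the segment can be placed so that the full vector $\nabla\omega(x_t)$ changes much more. This change equals $-\gamma N$ times the slope of the block's model, and a steep model has a low minimum.

*Remark 2* The guarantee for the whole run is $AM_*/\sqrt{NK}$, where $A=\frac12(\theta+\theta^{-1})\Lambda$. Suppose that the blocks have bias at most $BM_*/\sqrt N$ for all $N$ and all problems. On the $\ell_1$ ball with $n\ge K\ge4A^2$, (3.7) gives

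$$AB\ge c\sqrt K$$

for every $\omega$ and $\theta$. So the factor $\sqrt K$ gained in the solution has to be paid back in the certificates. On the Euclidean ball, $A$ and $B$ can both be absolute constants. □

*Remark 3* Theorem 2 is asymptotic in $N$, and the constant $c$ given by the proof is very small. It determines orders of growth and is not a quantitative explanation of the experiments in [12]. □

## 4 The entropy setup on the simplex

The non-Euclidean method used for asset allocation in [12] is based on the entropy $\omega(x)=\sum_ix^{(i)}\ln x^{(i)}$ and the norm $\|\cdot\|_1$, where $x^{(i)}$ denotes the $i$-th coordinate. Here block bounds can fail altogether.

**Theorem 3** *Let $X$ be the standard simplex in $\mathbb R^3$ with the entropy setup. There is a convex function $f$ with $\mathrm{Opt}=0$, and a noise-free oracle for it with $M_*=45$, with the following property. Whenever $\gamma\le1/3$ and $\gamma NK\ge40$, at least $K/27-2$ of the $K$ blocks have lower bound equal to $-1$. In particular, with the stepsize (2.2) and fixed $\theta$,*

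$$\mathrm{Bias}_{N,K}\ge1/54$$

*for all $K\ge108$ and all sufficiently large $N$.*

On the same problem, the bound from the whole run is within $O((NK)^{-1/2})$ of Opt. In each of the bad blocks that we exhibit, all the linearizations coincide, so reweighting them does not help.

The example exploits the long memory of multiplicative updates, which is also responsible for slow convergence in games [3] and for stagnation near the boundary [4]. In our example the iterates converge geometrically to the unique solution, and only the certificates fail.

## Appendix

**Proposition 1: proof** Let $s<t$ and let $u\in X$ be $\mathcal F_s$-measurable. For $i\ge s$, (A) gives $\mathbb E[G_i^T(x_i-u)]\ge\phi_i-\mathbb Ef(u)$. Summing (2.1), we get

$$\gamma\sum_{i=s}^{t-1}\big(\phi_i-\mathbb Ef(u)-\nu\big)\le\mathbb EV(x_s,u)-\mathbb EV(x_t,u).\tag{A.1}$$

The choice $u=x_s$ yields

$$\mathbb EV(x_t,x_s)\le\gamma\sum_{i=s}^{t-1}(\phi_s-\phi_i+\nu).\tag{A.2}$$

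Next take $u=\mathbb E[x_t|\mathcal F_s]$. By Jensen's inequality, $\mathbb Ef(u)\le\phi_t$ and $\mathbb EV(x_s,u)\le\mathbb EV(x_s,x_t)$. Hence

$$\gamma\sum_{i=s}^{t-1}(\phi_i-\phi_t-\nu)\le\mathbb EV(x_s,x_t)\le\kappa\,\mathbb EV(x_t,x_s).$$

Together with (A.2), this gives (3.1) for $m=t-s$.

To prove (3.2), fix $t$ and put $a_m=\phi_{t-m}-\phi_t-(1+\kappa)\nu$ and $b_m=(a_1+\dots+a_m)/m$. Then (3.1) reads $a_m\ge(1+1/\kappa)b_m$. For $1\le m<t$ it follows that

$$mb_m=(m+1)b_{m+1}-a_{m+1}\le(m-1/\kappa)\,b_{m+1}.$$

By (A.1) with $s=0$ and $u$ an optimal solution, $b_t\le D^2/(\gamma t)$. Since the factors $1-1/(\kappa m)$ are nonnegative,

$$b_m\le\frac{D^2}{\gamma t}\prod_{i=m}^{t-1}\Big(1-\frac1{\kappa i}\Big)\le\frac{D^2}{\gamma t}\Big(\frac mt\Big)^{1/\kappa}.$$

This is (3.2). □

**Theorem 1: proof**

*Part (i).* For $x,z,u\in X$ we have

$$V(x,u)-V(z,u)=(\nabla\omega(z)-\nabla\omega(x))^T(u-x)-V(z,x)\le R\|\nabla\omega(z)-\nabla\omega(x)\|_*.$$

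Since $\Gamma_{s,N}=\max_{u\in X}N^{-1}\sum_{t=s}^{s+N-1}G_t^T(x_t-u)$, summing (2.1) gives

$$\mathbb E\Gamma_{s,N}\le\frac R{\gamma N}\,\mathbb E\|\nabla\omega(x_{s+N})-\nabla\omega(x_s)\|_*+\nu.\tag{A.3}$$

Let $\mathcal V$ be the expression in square brackets in (3.3). It suffices to find a random point $z\in X$ with

$$\mathbb EV(x_t,z)\le\mathcal V\qquad\text{for }t=s\text{ and }t=s+N.\tag{A.4}$$

Indeed, (B), the triangle inequality and Jensen's inequality then bound the expectation in (A.3) by $2H\mathcal V^{1/q}$.

If $s<N$, let $z$ be an optimal solution. Then (A.1), applied from time $0$, gives $\mathbb EV(x_t,z)\le D^2+2N\gamma\nu\le\mathcal V$.

Now let $s\ge N$. Let $k$ minimize $\phi_i$ over $s-N\le i<s$, and let $l$ minimize $\phi_i$ over $s-N\le i<s+N$. We claim that

$$N(\phi_k-\phi_l)\le2N(1+\kappa)\nu+\frac{D^2}\gamma\Big(\frac{2N}{s+N}\Big)^{1+1/\kappa}.\tag{A.5}$$

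If $l<s$, the left side is zero. Otherwise, by the choice of $k$ and $l$, it is at most $\sum_{i=s-N}^{l-1}(\phi_i-\phi_l)$. Apply (3.2) with $t=l$ and $m=l-s+N$. Since $m\le2N$ and $m/l\le2N/(s+N)$, we obtain (A.5).

Take $z=x_k$ and apply (A.2) from time $k$. The differences $\phi_k-\phi_i$ are nonpositive for $k\le i<s$, and at most $\phi_k-\phi_l$ for $s\le i<s+N$. Therefore, for both values of $t$,

$$\mathbb EV(x_t,x_k)\le\gamma\,[2N\nu+N(\phi_k-\phi_l)]\le\mathcal V.$$

This proves (A.4) and hence (3.3).

*Part (ii).* With $\kappa=1$, $q=2$ and $H=\sqrt2$, we have $\mathcal V^{1/2}\le\sqrt{3N}\gamma M_*+2DN/(s+N)$. Since $2\sqrt6<5$, (3.4) follows. Under (2.2), the bound for block $j$ is

$$\Big[5R+\frac{4R\sqrt K}{\theta j}+\frac{\theta\Lambda}{2\sqrt K}\Big]\frac{M_*}{\sqrt N}.$$

Averaging over $j$ and using $(1+\ln K)/\sqrt K\le5/4$, we get (3.5).

*Part (iii).* If $\|x\|_p\le1$ and $x$ has no zero coordinate, Hölder's inequality gives

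$$z^T\nabla^2\omega(x)z=\sum_i|x^{(i)}|^{p-2}(z^{(i)})^2\ge\|z\|_p^2.$$

Hence $\omega$ is 1-strongly convex on $X$.

To verify (B), let $V_1$ be the function $V$ associated with $\omega_1(a)=|a|^p/(p(p-1))$ on the real line, and let $q=p/(p-1)$. The three functions

$$V_1(a,b),\qquad V_1(b,a),\qquad|\omega_1'(a)-\omega_1'(b)|^q$$

are continuous and positively homogeneous of degree $p$. On the circle $a^2+b^2=1$, the first vanishes only at the two points with $a=b$. Near these points it is of exact order $(a-b)^2$, and the other two are $O((a-b)^2)$. So the last two functions are bounded by a multiple of the first. Summing over the coordinates gives (B), with constants depending only on $p$.

Under (2.2), for block $j\le K$ we have

$$\mathcal V\le(2+\kappa)\theta^2\Lambda^2/K+4D^2/j\le C'(p,\theta)/j.$$

Moreover, $1/(\gamma N)=M_*\sqrt K/(\theta\Lambda\sqrt N)$ and $K^{-1}\sum_{j\le K}j^{-1/q}\le2K^{-1/q}$. Since $1/2-1/q=1/p-1/2$, (3.3) implies (3.6). □

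**Preparing to prove Theorem 2** Let $X$ be the unit ball of $\|\cdot\|$. By scaling $F$ we may assume that $M_*=1$. Note that $\nabla\omega$ is continuous on the interior of $X$.

For a segment $I=[a,b]\subset\frac12X$ with $a\ne b$, put

$$v=\frac{b-a}{\|b-a\|},\qquad\sigma(x)=v^T\nabla\omega(x),\qquad\lambda=\sigma(b)-\sigma(a).$$

By strong convexity, $\sigma$ increases along $I$ at least at unit rate. We call $I$ an *$(h,r)$-segment* if $h/5\le\lambda\le h$ and

$$x,x'\in I,\quad|\sigma(x)-\sigma(x')|\ge\lambda/4\quad\Longrightarrow\quad\|\nabla\omega(x)-\nabla\omega(x')\|_*\ge r.$$

For $0<h\le1$, a diameter of $\frac12X$ contains a segment with $\lambda=h$, and this is an $(h,h/4)$-segment. Lemma 1 converts the ratio $r/h$ into bias. Lemmas 2 and 3 produce segments for which this ratio is large.

**Lemma 1** *Let $I$ be an $(h,r)$-segment, and choose $e$ with $\|e\|_*=e^Tv=1$. Let $\xi=\pm1$ with equal probabilities, and set*

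$$f(x)=\tfrac12\min_{u\in I}\|x-u\|,\qquad F(x,\xi)=f(x)+\tfrac12\xi e^Tx,\qquad\mathsf G(x,\xi)=g(x)+\tfrac12\xi e,$$

*where $g$ is a measurable selection of the subdifferential of $f$ on $\mathbb R^n$. Then $\|\mathsf G\|_*\le1$, and for $\gamma=h/\sqrt N$ and every fixed $j\ge2$,*

$$\liminf_{N\to\infty}\sqrt N\big(\mathrm{Opt}-\mathbb E\underline f_{(j-1)N,N}\big)\ge c\,r/h.$$

*Proof* The bound on $\mathsf G$ is clear. Let $\pi_t$ be a point of $I$ nearest to $x_t$, chosen measurably.

*Step 1: $\max_{N\le t\le jN}\|x_t-\pi_t\|\to0$ in probability.* Let $U_t=\min_{u\in I}V(x_t,u)$, with minimizer $u_t$. Then $U_t\ge\frac12\|x_t-\pi_t\|^2$, and (2.1) gives

$$U_{t+1}\le U_t-\gamma f(x_t)+\gamma\zeta_t+\gamma^2/2,\qquad\zeta_t=\tfrac12\xi_te^T(u_t-x_t).\tag{A.6}$$

The $\zeta_t$ are martingale differences with $|\zeta_t|\le1$.

Fix $\eta>0$. Since $V$ is uniformly continuous near $I\times I$ and vanishes on the diagonal, there is $\eta'>0$ such that $U_t>\eta$ implies $f(x_t)\ge\eta'$. By the Azuma–Hoeffding inequality, each of the inequalities

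$$\sum_{i=k}^{t-1}\zeta_i\le\tfrac12\eta'(t-k)+N^{1/4},\qquad0\le k<t\le jN,$$

fails with probability at most $\exp(-\eta'N^{1/4})$. So all of them hold with probability tending to one. Suppose that they do, and that $\gamma\le\eta'/2$. If $U_i>\eta$ for $k\le i<t$, then (A.6) gives

$$U_t\le U_k-\tfrac14\gamma\eta'(t-k)+\gamma N^{1/4}.$$

For large $N$ this is impossible with $k=0$ and $t\ge N$, because $U_0\le D^2$, $\gamma N\to\infty$ and $\gamma N^{1/4}\to0$. Thus, for $N\le t\le jN$, there is a last time $k-1<t$ with $U_{k-1}\le\eta$. It follows that $U_t\le\eta+\gamma+\gamma^2/2+\gamma N^{1/4}\le2\eta$ for large $N$. This proves the claim.

*Step 2: displacement over the block.* Let $s=(j-1)N$ and $\epsilon=\min\{h/100,r/4\}$. By Step 1, with probability tending to one, all the points $x_s,\dots,x_{s+N}$ lie in the interior of $X$ and satisfy $\|\nabla\omega(x_t)-\nabla\omega(\pi_t)\|_*\le\epsilon$. Call this event $\mathcal E$. On $\mathcal E$, for $s\le t<s+N$,

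$$\nabla\omega(x_{t+1})=\nabla\omega(x_t)-\gamma G_t,\qquad\sigma(x_{t+1})=\sigma(x_t)-\gamma g(x_t)^Tv-\tfrac12\gamma\xi_t.\tag{A.7}$$

For $u\in I$ we have $g(x_t)^T(u-\pi_t)\le f(x_t+u-\pi_t)-f(x_t)\le0$. Hence $g(x_t)^Tv\le0$ unless $\pi_t=b$, and $g(x_t)^Tv\ge0$ unless $\pi_t=a$.

Put $W_i=-\frac12\gamma\sum_{t=s}^{s+i-1}\xi_t$ and consider the events

$$\mathcal A_\pm=\Big\{\max_{0\le i\le N}|W_i\mp2hi/N|<h/100\Big\}.$$

They are independent of $\mathcal F_s$ and have the same probability, which does not depend on $h$. By Donsker's theorem and the full support of Wiener measure, this probability exceeds an absolute constant $p_0>0$ for large $N$.

Suppose that $\sigma(\pi_s)\le\sigma(a)+\lambda/2$ and that $\mathcal E\cap\mathcal A_+$ occurs. Then $W_N\ge h$, and $W_N-W_i\ge-h/50$ for all $i$. If $\pi_t\ne b$ for all $s\le t<s+N$, then

$$\sigma(x_{s+N})\ge\sigma(x_s)+h\ge\sigma(b)-\epsilon.$$

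Otherwise, applying (A.7) from the last such $t$ with $\pi_t=b$, we get

$$\sigma(x_{s+N})\ge\sigma(b)-\epsilon-\gamma-h/50.$$

In both cases $\sigma(\pi_{s+N})\ge\sigma(b)-h/20\ge\sigma(b)-\lambda/4$ for large $N$. Hence $\sigma(\pi_{s+N})-\sigma(\pi_s)\ge\lambda/4$. If instead $\sigma(\pi_s)>\sigma(a)+\lambda/2$, the symmetric argument applies on $\mathcal E\cap\mathcal A_-$.

Let $\bar G=N^{-1}\sum_{t=s}^{s+N-1}G_t$. By (A.7) and the definition of an $(h,r)$-segment, with probability at least $p_0-o(1)$,

$$\gamma N\|\bar G\|_*=\|\nabla\omega(x_{s+N})-\nabla\omega(x_s)\|_*\ge r-2\epsilon\ge r/2.$$

*Step 3: the bias.* The model $\hat f_{s,N}$ has slope $\bar G$, and $a+\frac12X\subset X$. Hence $\underline f_{s,N}\le\hat f_{s,N}(a)-\frac12\|\bar G\|_*$. Since $\mathbb E\hat f_{s,N}(a)\le f(a)=\mathrm{Opt}$,

$$\mathrm{Opt}-\mathbb E\underline f_{s,N}\ge\tfrac12\mathbb E\|\bar G\|_*\ge\frac{(p_0-o(1))\,r}{4h\sqrt N}.\qquad\square$$

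We now pass to the conjugate function $\Phi(y)=\max_{x\in X}\{y^Tx-\omega(x)\}$. It is convex and differentiable, $\nabla\Phi(y)$ is the maximizer, and $\|\nabla\Phi(y)-\nabla\Phi(y')\|\le\|y-y'\|_*$. If $\nabla\Phi(y)$ lies in the interior of $X$, then $\nabla\omega(\nabla\Phi(y))=y$. For $y_0=\nabla\omega(0)$ we have $\nabla\Phi(y_0)=0$.

The next lemma produces a segment from a point at which $\Phi$ is much flatter in one direction than in another. In Euclidean space, a relation between the shape of the sections of a convex function and the angles formed by increments of its gradient is known from the work of Kovalev and Maldonado [10,11]. We need a statement for a general norm and at a prescribed scale.

**Lemma 2** *Suppose that $\|y-y_0\|_*\le1/8$, $\|z\|_*=\delta\in(0,1/8]$, $\|w\|_*=r\ge800\delta$, and*

$$\Phi(y+w)+\Phi(y-w)\le\Phi(y+z)+\Phi(y-z).\tag{A.8}$$

*Then there is a $(1000\delta,r/10)$-segment.*

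*Proof* Let $\bar x=\nabla\Phi(y)$, so that $\|\bar x\|\le1/8$, and put

$$B(\zeta)=\Phi(y+\zeta)-\Phi(y)-\zeta^T\bar x=\max_{x\in X}\{\zeta^T(x-\bar x)-V(\bar x,x)\}\ge0.$$

Changing the sign of $z$ if necessary, we may assume that $B(z)\ge B(-z)$. Then (A.8) gives $B(\pm w)\le2B(z)$.

Write $\nabla\Phi(y+z)=\bar x+\rho v_0$, where $\|v_0\|=1$ and $0\le\rho\le\delta$. Here $\rho>0$, because $\nabla\omega$ takes the different values $y$ and $y+z$ at $\bar x$ and $\bar x+\rho v_0$. We have

$$B(z)+V(\bar x,\bar x+\rho v_0)=\rho z^Tv_0\le\delta\rho.$$

Both terms on the left are nonnegative, so each is at most $\delta\rho$. It follows that

$$V(\bar x,\bar x+tv_0)\le\delta\rho\quad(0\le t\le\rho),\qquad V(\bar x,x)\ge|w^T(x-\bar x)|-2\delta\rho\quad(x\in X).$$

In particular $|w^Tv_0|\le3\delta$.

Choose $u$ with $\|u\|=1$ and $w^Tu=r$. For $0\le t\le\rho$ and $|\tau|\le\rho/8$, the point $\bar x+tv_0+\tau u$ lies in $\frac12X$. The convex function $\psi(t,\tau)=V(\bar x,\bar x+tv_0+\tau u)$ satisfies

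$$\psi(t,0)\le\delta\rho,\qquad\psi(t,\tau)\ge r|\tau|-5\delta\rho.$$

Let $\psi_1,\psi_2$ be its partial derivatives. For $\rho/4\le t\le3\rho/4$, the gradient inequality at $(t,\tau)$, evaluated at the points $(t\pm\rho/4,0)$, gives

$$\tfrac14\rho\,|\psi_1(t,\tau)|+r|\tau|-\tau\psi_2(t,\tau)\le6\delta\rho.\tag{A.9}$$

Put $\epsilon=400\delta/r\le1/2$, and consider the segment $(t,\tau)=(\rho/2+\alpha,\epsilon\alpha)$, $|\alpha|\le\rho/4$. At its ends $\alpha=\pm\rho/4$, (A.9) gives $\pm\psi_2\ge r-24\delta/\epsilon>r/2$. So it has a subsegment along which $\psi_2$ passes from $-r/2$ to $r/2$ and stays between these values. On this subsegment (A.9) gives $|\psi_1|\le24\delta$. Let $I$ be the corresponding segment of $\frac12X$.

The direction of $I$ is $v_0+\epsilon u$, whose norm lies in $[1/2,3/2]$. On $I$, the function $\chi=\psi_1+\epsilon\psi_2$ equals $\|v_0+\epsilon u\|\,\sigma$ up to an additive constant. Its total increment lies in $[352\delta,448\delta]$, and hence $200\delta\le\lambda\le1000\delta$.

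If the values of $\sigma$ at $x,x'\in I$ differ by at least $\lambda/4$, then those of $\chi$ differ by at least $88\delta$. Those of $\psi_2$ therefore differ by at least $40\delta/\epsilon=r/10$. Since $\psi_2=u^T(\nabla\omega-y)$, we conclude that $\|\nabla\omega(x)-\nabla\omega(x')\|_*\ge r/10$. □

**Lemma 3** (i) *If $\|\cdot\|=\|\cdot\|_p$, $1\le p\le2$, and $0<h\le1$, there is an $(h,r)$-segment with $r\ge c\,h\min\{n,h^{-2}\}^{1/p-1/2}$.*

(ii) *For any norm and all sufficiently small $h>0$, there is an $(h,d_Xh/13)$-segment.*

*Proof* (i) Let $m=\lfloor\min\{\sqrt{n/2},1/h\}\rfloor$, so that $\max\{1,m\}\ge\frac13\min\{\sqrt n,1/h\}$. If $m=0$ or $m^{2/p-1}<6400$, an $(h,h/4)$-segment suffices. Otherwise put

$$\delta=h/1000,\qquad k=2m^2\le n,\qquad r=m^{2/p-1}\delta/8\ge800\delta.$$

Let $w_1,\dots,w_k$ be $r$ times the first $k$ coordinate vectors. Every signed sum of some of these vectors has conjugate norm at most $rk^{1-1/p}\le m\delta/5$.

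The function $\Psi(\zeta)=\Phi(y_0+\zeta)-\Phi(y_0)$ is convex and nonnegative, and $\Psi(0)=0$. Its maximum $\Psi^*$ on the ball $\|\zeta\|_*\le m\delta$ is positive, since $\nabla\Phi$ is injective near $y_0$. The maximum is attained at a point $mz$ with $\|z\|_*=\delta$.

By Lemma 2, it suffices to show that (A.8) holds for this $z$, some $w=w_i$, and some $y$ with $\|y-y_0\|_*\le1/8$. Suppose that it never does. We derive a contradiction by Lindeberg's replacement method.

Let $\varepsilon_1,\dots,\varepsilon_k$ be independent random signs, and let $S_i$ be the walk $\varepsilon_1+\dots+\varepsilon_i$ stopped on reaching $\pm m$. A simple random walk reaches $\pm m$ in expected time $m^2=k/2$. Markov's inequality and symmetry therefore give $\mathrm{Prob}\{S_k=m\}\ge1/4$. Put

$$Z_i=S_iz+\sum_{l>i}\varepsilon_lw_l,\qquad0\le i\le k.$$

Condition on all the signs except $\varepsilon_i$. This fixes the point $\zeta=S_{i-1}z+\sum_{l>i}\varepsilon_lw_l$, and $\|\zeta\|_*\le6m\delta/5\le1/8$. We have $Z_{i-1}=\zeta+\varepsilon_iw_i$. Also $Z_i=\zeta$ if the walk has already stopped, and $Z_i=\zeta+\varepsilon_iz$ otherwise. Convexity in the first case, and the failure of (A.8) in the second, give $\mathbb E\Psi(Z_{i-1})\ge\mathbb E\Psi(Z_i)$. Consequently

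$$\mathbb E\Psi(Z_0)\ge\mathbb E\Psi(S_kz)\ge\Psi^*/4.$$

On the other hand $\|Z_0\|_*\le m\delta/5$, so $\Psi(Z_0)\le\Psi^*/5$ by convexity. This is a contradiction.

(ii) By Alexandrov's theorem [15, Theorem 13.51], the gradient of a finite convex function on an open set is differentiable almost everywhere, with symmetric derivative. Choose such a point $a$ for $\omega$ in the interior of $\frac12X$. The derivative $Q$ there is positive definite by strong convexity.

Let $v_1$ and $v_2$ be points of largest and smallest norm on the surface $\{x:x^TQx=1\}$, with signs chosen so that $\beta=v_1^TQv_2\ge0$. Then $\|v_1\|\ge d_X\|v_2\|$. For $v=v_1+v_2$ we have

$$v^TQv=2(1+\beta),\qquad\|Qv\|_*\ge\frac{1+\beta}{\|v_2\|},\qquad\|v\|\ge\|v_1\|-\|v_2\|.$$

Thus the ratio $\|v\|\,\|Qv\|_*/(v^TQv)$ is at least $(d_X-1)/2$. It is also at least $1$, and hence at least $d_X/3$.

Normalize $v$ so that $\|v\|=1$. For small $h$, choose $\rho\le h$ such that $I=[a,a+\rho v]$ has $\lambda=h$. Uniformly in $0\le t\le\rho$,

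$$\nabla\omega(a+tv)=\nabla\omega(a)+tQv+o(h).$$

A change of $\sigma$ by at least $h/4$ along $I$ therefore changes $\nabla\omega$ by at least $d_Xh/12-o(h)$ in conjugate norm. □

**Theorem 2: proof** The stepsize (2.2) equals $h/\sqrt N$ with $h=\theta\Lambda/\sqrt K$. In case (i) we have $h\le1$, and in case (ii) $h$ is small when $K$ is large. Apply Lemma 1 to the segment supplied by Lemma 3. This gives the asserted estimates for each block $j\ge2$. The first block has nonnegative bias and $(K-1)/K\ge1/2$, so (3.7) and (3.8) follow. □

**Corollary 1: proof** The lower bound is (3.8). For the upper bound, choose a Euclidean norm with $\|x\|\le|x|\le d_X\|x\|$, and take $\omega=\frac12|\cdot|^2$ and $\theta=1$. This is a distance generating function for $\|\cdot\|$. Since $|\cdot|_*\le\|\cdot\|_*$, (A) holds for $|\cdot|$ with the same $M_*$. Now apply (3.5) in the norm $|\cdot|$, for which $R\le2d_X$ and $\Lambda\le d_X$. □

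**Theorem 3: proof** For $k\ge0$, let

$$T_k=10\cdot2^k,\qquad u_k=e^{-T_k},\qquad c_k=\sum_{i>k}2^{-i}u_i.$$

Let $b_k=45$ for even $k$ and $b_k=-1$ for odd $k$. Define on $\mathbb R^3$

$$\ell_k(x)=(1+2^{-k})x^{(1)}+b_kx^{(2)}-c_kx^{(3)},\qquad f=\sup_{k\ge0}\ell_k.$$

The oracle returns $f(x)$ and any subgradient of $f$ on $\mathbb R^3$. Every subgradient lies in the closed convex hull of the gradients of the $\ell_k$, so its $\ell_\infty$ norm is at most $45$. Letting $k\to\infty$ along even integers gives $f(x)\ge x^{(1)}+45x^{(2)}$. Since $f(0,0,1)=0$, we have $\mathrm{Opt}=0$.

*The dynamics.* Put $\alpha_t=\ln(x_t^{(3)}/x_t^{(1)})$ and $\beta_t=\ln(x_t^{(3)}/x_t^{(2)})$, so that $\alpha_0=\beta_0=0$. The entropy step adds $\gamma(G_t^{(1)}-G_t^{(3)})$ to $\alpha_t$ and $\gamma(G_t^{(2)}-G_t^{(3)})$ to $\beta_t$. Hence

$$\gamma\le\alpha_{t+1}-\alpha_t\le3\gamma\le1,\qquad\beta_{t+1}-\beta_t\ge-\gamma\ge-(\alpha_{t+1}-\alpha_t).\tag{A.10}$$

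Write $u=e^{-\alpha_t}$ and $w=e^{-\beta_t}$. For $i\ge1$,

$$\big(\ell_{i-1}(x_t)-\ell_i(x_t)\big)/x_t^{(3)}=2^{-i}(u-u_i)+(b_{i-1}-b_i)w.$$

If $T_k<\alpha_t<T_{k+1}$, summing these identities shows that for all $i\ne k$,

$$\frac{\ell_k(x_t)-\ell_i(x_t)}{x_t^{(3)}}\ge\min\{2^{-k-1}(u-u_{k+1}),\,2^{-k}(u_k-u)\}-(45-b_k)w.\tag{A.11}$$

Whenever the right side is positive, $f$ coincides with $\ell_k$ near $x_t$, and the linearization returned by the oracle is $\ell_k$.

*Even $k$.* The right side of (A.11) is positive. Thus, at such a step, $\beta_{t+1}-\beta_t\ge45\gamma\ge15(\alpha_{t+1}-\alpha_t)$.

*Odd $k$.* Suppose that

$$T_k+1\le\alpha_t\le T_{k+1}-1.\tag{A.12}$$

The earlier steps starting in the interval $(T_{k-1},T_k)$ increased $\alpha$ by at least $T_k/2-1\ge\alpha_t/5$ in total. By the even case and (A.10), $\beta_t\ge15\alpha_t/5-\alpha_t=2\alpha_t$, that is, $w\le u^2$. The right side of (A.11) is then at least $2^{-k-2}u-46u^2$. This is positive, because $u\le e^{-T_k}<2^{-k-8}$.

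So every step satisfying (A.12) returns the linearization $\ell_k$. A block consisting of such steps has lower bound $\min_X\ell_k=-1$.

*Counting the blocks.* Let $k$ be the largest odd integer with $T_{k+1}\le\gamma NK$. It exists because $\gamma NK\ge40$, and it satisfies $T_k>\gamma NK/8$. The interval in (A.12) has length $T_k-2\ge0.9\,T_k>\gamma NK/9$. It is crossed before the end of the run, since $\alpha_{NK}\ge\gamma NK$.

By (A.10), at least $NK/27-1$ consecutive steps satisfy (A.12), and they contain at least $K/27-2$ complete blocks. All other blocks have lower bound at most $0$, because the oracle is exact. For $K\ge108$ we have $K/27-2\ge K/54$, and so $\mathrm{Bias}_{N,K}\ge1/54$. Finally, the stepsize (2.2) satisfies $\gamma\le1/3$ and $\gamma NK\ge40$ once $NK$ is large. □
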